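# Lower Bounds for Reformulating Pairwise-Constrained Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The personalized federated learning method KARULA bounds the squared distance between every two client models. With $n$ clients and $p$ personalized parameters, its projection step uses order $n^2p$ dual variables. We show that no linear, second-order cone or exponential cone reformulation is substantially smaller, even with auxiliary variables. For equally dissimilar clients and $p\gtrsim\log n$, a formulation that enforces the constraints within a factor $\kappa<2$ needs size $p\,n^{\chi(\kappa)-o(1)}$ up to logarithms, for an explicit exponent $\chi(\kappa)>1$ with $\chi(1)=2$. The threshold is sharp, since size $np$ suffices at $\kappa=2$. For formulations built from auxiliary models, the optimal number of constraints is $\Theta(n+(2-\kappa)n^2)$. We also construct a general formulation that is subquadratic in $n$ for some $\kappa<2$.

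## 1 Introduction

Federated learning trains models on data that stays with the clients. When the clients have different distributions, personalized methods give each client its own model and couple the models. Globally anchored methods tie every model to one central model, which takes $n$ couplings. Peer-based methods tie the models to each other, which can take $\binom n2$.

KARULA, proposed by Erickson and Johansson (2025), is a peer-based method. It computes dissimilarities $D_{ij}$ from the client datasets and minimizes the average loss over

$$\mathcal K_t=\{\theta\in(\mathbf R^p)^n:\ \|\theta_i-\theta_j\|^2\le tD_{ij}\ \text{ for all } i,j\}.$$

In every round, the server projects onto $\mathcal K_t$ by ADMM, with $O(n^2p)$ memory and work per iteration. Erickson and Johansson identify this overhead as a limitation and suggest sparsifying the constraints.

Deleting constraints is only one way to shrink a convex program. One can also add variables, such as cluster centers or sketches, and for some convex sets this reduces the description exponentially. We therefore ask:

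*How small can a convex formulation of the pairwise constraints be?*

**Contributions.** We allow $t$ to be inflated by a factor $\kappa$, and prove three results for equally dissimilar clients.

- We determine, up to a constant factor, the optimal size of formulations built from auxiliary models and norm constraints. It is quadratic in $n$ for every fixed $\kappa<2$.
- Our main result is an unconditional lower bound for all formulations built from linear equations and convex constraints on three variables at a time. It shows that the size $n^2p$ is nearly optimal as $\kappa\to1$, and that near-linear size in $n$ is possible exactly when $\kappa\ge2$.
- We construct a formulation of size $O(n^{2-\varepsilon_0}p^3)$ for some $\kappa<2$. The exponent in a general lower bound must therefore drop below $2$ before $\kappa$ reaches $2$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure on $\mathbf R^p$, and $\operatorname{avg}$ for a uniform average. Logarithms are natural.

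## 2 Related work

**Sparsification.** Replacing a complete graph of distance constraints by a sparse graph is the spanner problem (Althöfer et al., 1993), and auxiliary vertices can help (Andoni and Zhang, 2023). Lower bounds for spanners apply only to descriptions by graphs. Active-set methods instead change the constraints during the computation (Sonthalia and Gilbert, 2020), and are outside our scope.

**Extended formulations.** Lower bounds that allow auxiliary variables go back to Yannakakis (1991). The closest work in technique is by Chan et al. (2016). We borrow their idea of treating a constraint's slack as a density of high entropy, which can depend strongly on only a few coordinates. Fawzi (2019) and Saunderson (2020) give obstructions to exact representation by products of small cones. For approximations of $\mathcal K_t$, we know of no earlier general bound beyond the dimension count $\Omega(np)$.

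**Near neighbors and discrepancy.** Hypercontractivity is a standard source of lower bounds for near neighbor search (Andoni and Razenshteyn, 2016; Andoni et al., 2017). The exponent $1/(2c^2-1)$ from that literature reappears here with $c^2=\kappa$, in a different computational model. To obtain the factor $p$, we move a Gaussian measure as in stochastic localization (Eldan, 2013), while freezing endangered constraints as in the walk of Lovett and Meka (2015). Our potential function is modeled on dynamic proofs of hypercontractivity (Neveu, 1976).

## 3 Proposed framework

In this section, we define the formulations under study and settle the case closest to current practice.

### 3.1 Main idea

**Definition 3.1.** A *formulation of size $R$* consists of an affine subspace $\mathcal A\subset(\mathbf R^p)^n\times(\mathbf R^3)^R$ and convex sets $C_1,\dots,C_R\subset\mathbf R^3$. A *solution* is a point $(\theta,y)\in\mathcal A$ with $y_r\in C_r$ for every $r$. Let $Q$ be the set of all $\theta$ that occur in a solution. The formulation is *$\kappa$-accurate* if

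$$\mathcal K_t\subset Q\subset\mathcal K_{\kappa t}.$$

Free variables and linear equations cost nothing, because they can be absorbed into $\mathcal A$. A linear inequality, an exponential cone or a three-dimensional power cone costs one. A constraint $\|x\|\le s$ with $x\in\mathbf R^k$ costs at most $k$, since it splits into the constraints $(s_{l-1}^2+x_l^2)^{1/2}\le s_l$ (compare Ben-Tal and Nemirovski, 2001). The formulation used by KARULA thus has size at most $\binom n2p$.

We work with the simplest client geometry, and relax it in Corollary 4.2.

**Assumption 3.2** (Equal dissimilarities). We have $n\ge2$, $t>0$, and $D_{ij}=1$ for all $i\ne j$.

KARULA's embedding produces these values when, for example, client $i$ holds the single record $e_i/2$.

Jung's theorem (1901) states that $k$ points of diameter at most $d$ in a Euclidean space lie in a ball of radius $d\sqrt{(k-1)/(2k)}$. The globally anchored constraints

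$$\|\theta_i-\theta_0\|^2\le t/2,\qquad i=1,\dots,n, \tag{1}$$

with $\theta_0$ free, therefore form a $2$-accurate formulation of size $np$.

Our lower bounds rest on the following observation. Start from a central solution. Move client $i$ in some direction, and separately move client $j$ in the opposite direction, keeping each move feasible. If no single constraint is strongly affected by both moves, then the moves can almost be added. The result is a solution in which $\theta_i$ and $\theta_j$ are too far apart. It remains to bound how many pairs and directions one constraint can guard.

### 3.2 Sparsifying with auxiliary models

A *model-level formulation* has auxiliary models $\theta_{n+1},\dots,\theta_{n'}\in\mathbf R^p$ and constraints of the form $\|\sum_l a_{el}\theta_l\|\le r_e$, with fixed scalars $a_{el}$ and $r_e$. This class contains thresholding, spanners, cluster centers and hierarchies of anchors.

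**Theorem 3.3.** *Suppose Assumption 3.2 holds and $1\le\kappa<2$. There is a constant $C=C(\kappa)$ such that, for $p\ge C\log n$, the least number $M$ of constraints in a $\kappa$-accurate model-level formulation satisfies*

$$\max\Big\{n-1,\ \frac{2-\kappa}{15}\,n(n-1)\Big\}\le M\le n+2(2-\kappa)n^2 .$$

All proofs are given in the supplementary material.

## 4 Complexity analysis

A general formulation may treat each direction of $\mathbf R^p$ differently. One constraint can then guard many pairs of clients, each in a small set of directions. The following exponent bounds the possible gain:

$$\chi(\kappa)=\begin{cases}1+\dfrac1{2\kappa-1}, & 1\le\kappa\le\dfrac{3+\sqrt5}{4},\\[2mm] 2-\big(\sqrt{2\kappa}-1\big)^2, & \dfrac{3+\sqrt5}{4}\le\kappa\le2.\end{cases}$$

It decreases continuously from $\chi(1)=2$ to $\chi(2)=1$. For instance, $\chi(1.1)\approx1.83$ and $\chi(1.5)\approx1.46$.

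**Theorem 4.1.** *Suppose Assumption 3.2 holds, $1\le\kappa<2$ and $\varepsilon>0$. There are $c,C>0$, depending only on $\kappa$ and $\varepsilon$, such that for $p\ge C\log n$ every $\kappa$-accurate formulation has size*

$$R\ \ge\ c\,\frac{p\,n^{\chi(\kappa)-\varepsilon}}{\log^2(np)} .$$

At $\kappa=1$, this nearly matches KARULA's formulation in both $n$ and $p$. At the other end, any fixed improvement on the accuracy of the single anchor (1) costs a power of $n$.

The logarithmic condition on $p$ is necessary when $\kappa>1$. Take a net of $e^{O_\kappa(p)}$ unit vectors $u$, and impose $\ell_u\le\langle u,\theta_i\rangle\le\ell_u+\sqrt t$ with $\ell_u$ free. This formulation is $\kappa$-accurate, and has size $n^{1+o(1)}$ when $p=o(\log n)$.

The lower bound also holds for any network that contains many roughly equidistant clients.

**Corollary 4.2.** *Let $D$ be a pseudometric, as KARULA's dissimilarities are. Suppose $m\ge2$ clients have pairwise dissimilarities in $[a,\lambda a]$, where $a>0$ and $\lambda\kappa<2$. Then the conclusion of Theorem 4.1 holds for $\kappa$-accurate formulations of $\mathcal K_t$, with $n$ replaced by $m$ and $\kappa$ replaced by $\lambda\kappa$ in the bound and its constants.*

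Theorem 3.3 might suggest that the true exponent is $2$ for every $\kappa<2$. This is false.

**Theorem 4.3.** *There are absolute constants $\kappa_0<2$ and $\varepsilon_0>0$ such that, under Assumption 3.2, a $\kappa_0$-accurate formulation of size $O(n^{2-\varepsilon_0}p^3)$ exists. It uses only linear and second-order cone constraints.*

For $p=\lceil\log^2n\rceil$, this formulation is polynomially smaller than every model-level formulation of the same accuracy.

## 5 Discussion

We have shown that the quadratic size of KARULA's projection problem is essentially a property of its feasible set. No nearly exact reformulation with linear, second-order or exponential cones removes it. For equally dissimilar clients, no formulation of near-linear size improves on the accuracy of a global anchor by a constant factor.

**Limitations and extensions.** The exponent $\chi$ is sharp at $\kappa=1$ and $\kappa=2$, but we have not determined the true exponent in between. The constants in Theorems 4.1 and 4.3 are poor, so these results are asymptotic. Our bounds concern formulations that are fixed before the point to be projected is known. They do not bound the memory of active-set or cutting-plane methods, and they do not cover large semidefinite blocks. For general dissimilarities, we do not know whether some constant $\kappa$ always permits near-linear size.

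## References

- I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares (1993). On sparse spanners of weighted graphs. *Discrete Comput. Geom.* 9.
- A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten (2017). Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*.
- A. Andoni and I. Razenshteyn (2016). Tight lower bounds for data-dependent locality-sensitive hashing. *SoCG*.
- A. Andoni and H. Zhang (2023). Sub-quadratic $(1+\epsilon)$-approximate Euclidean spanners, with applications. *FOCS*.
- A. Ben-Tal and A. Nemirovski (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26.
- H. Buhrman, P. B. Miltersen, J. Radhakrishnan and S. Venkatesh (2002). Are bitvectors optimal? *SIAM J. Comput.* 31.
- S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer (2016). Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63.
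- M. Charikar (2002). Similarity estimation techniques from rounding algorithms. *STOC*.
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.
- S. Erickson and M. Johansson (2025). Data-driven Laplacian-constrained personalized federated learning. arXiv:2505.07575.
- H. Fawzi (2019). On representing the positive semidefinite cone using the second-order cone. *Math. Program.* 175.
- E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky (2002). Monotonicity testing over general poset domains. *STOC*.
- P. Indyk and R. Motwani (1998). Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*.
- H. Jung (1901). Über die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.* 123.
- S. Lovett and R. Meka (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44.
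- B. Lund and A. Potukuchi (2020). On the list recoverability of randomly punctured codes. *RANDOM*.
- G. J. Minty (1970). On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions. *Bull. Amer. Math. Soc.* 76.
- J. Neveu (1976). Sur l'espérance conditionnelle par rapport à un mouvement brownien. *Ann. Inst. H. Poincaré B* 12.
- Y. Plan and R. Vershynin (2013). Robust 1-bit compressed sensing and sparse logistic regression. *IEEE Trans. Inf. Theory* 59.
- J. Saunderson (2020). Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.* 30.
- R. Sonthalia and A. C. Gilbert (2020). Project and forget: solving large-scale metric constrained problems. arXiv:2005.03853.
- M. Yannakakis (1991). Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43.

# Supplementary material

## A Proof of theoretical results

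### A.1 A random solution

Both lower bounds use the following construction. Fix a small $\delta\in(0,1/2)$. Rescaling does not change the size of a formulation, so we may take $t=2(1+3\delta)p$. Let

$$\mathcal G=\{x\in(\mathbf R^p)^n:\ \|x_l\|^2\le4p,\ \ \|x_l-x_m\|^2\le2(1+2\delta)p\ \text{ for all } l,m\}.$$

This compact convex set lies in the interior of $\mathcal K_t$, so it lies in a polytope contained in $\mathcal K_t$. Extend each vertex of that polytope to a solution, and let $\mathcal Y$ be the convex hull of these solutions. Interpolating over a triangulation gives a Borel map

$$Y_0:(\mathbf R^p)^n\to\mathcal Y$$

whose $\theta$-part equals $x$ on $\mathcal G$ and $0$ outside $\mathcal G$.

Call the law of $X=(X_1,\dots,X_n)$ *admissible* if the blocks are independent and all but at most one have law $\gamma$. The exceptional block must be Gaussian, with covariance $\preceq I$ and $\mathbf E\|X_l\|^2\le(1+\delta)p$.

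For such a law, $\mathbf E\|X_l-X_m\|^2\le(2+\delta)p$. Gaussian concentration and a union bound then give

$$\Pr(X\notin\mathcal G)\le\delta^2\qquad\text{when } p\ge C(\delta)\log n. \tag{2}$$

Unless stated otherwise, $X$ has law $\gamma^{\otimes n}$.

### A.2 Proof of Theorem 3.3

*Upper bound.* Split the clients into $\lceil n/b\rceil$ blocks of size at most $b=\lfloor1/(2-\kappa)\rfloor$. Introduce an anchor for each pair of blocks, or a single anchor if there is only one block. Constrain the clients of those blocks to lie within squared distance $t(2b-1)/(4b)$ of the anchor.

By Jung's theorem, $\mathcal K_t\subset Q$. By the triangle inequality, squared distances in $Q$ are at most $(2-1/b)t\le\kappa t$. There are at most $n\lceil n/b\rceil\le n+2(2-\kappa)n^2$ constraints.

*Lower bound.* The common kernel of the $M$ linear forms projects onto a subspace of $\mathbf R^n$ of dimension at least $n-M$. This subspace contains only constant vectors, since distances in $Q$ are bounded. Hence $M\ge n-1$.

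Let $\theta_l(X)$ be the models in the solution $Y_0(X)$, including the auxiliary ones. Define vectors in $\mathbf R^n$ by

$$\phi_l(i)=\mathbf E\langle\theta_l(X),X_i\rangle/\sqrt p,\qquad w_e=\sum_la_{el}\phi_l .$$

The random vectors $X_i/\sqrt p$ are orthonormal in $L^2$, so Bessel's inequality gives $\|w_e\|\le r_e$. For $l\le n$, inequality (2) and Cauchy–Schwarz give

$$|\phi_l(i)-\sqrt p\,\mathbf 1_{l=i}|\le2\delta\sqrt p .$$

Put $\zeta=(2-\kappa)/5$, so that $1+\zeta<\sqrt{2/\kappa}$. Fix a pair $i\ne j$ and a unit vector $u$, and set every model to

$$\theta_l=\frac{\phi_l(i)-\phi_l(j)}{1+\zeta}\,u .$$

If $\delta$ is small in terms of $\kappa$, then $\|\theta_i-\theta_j\|\ge(2-8\delta)\sqrt p/(1+\zeta)>\sqrt{\kappa t}$. Some constraint $e$ must therefore fail, which implies

$$|w_e(i)-w_e(j)|>(1+\zeta)\|w_e\|. \tag{3}$$

We count the pairs that satisfy (3) for a unit vector $w$. One of the two coordinates exceeds $1/2$ in absolute value, and at most three coordinates do so. Fix such an $i$ and put $a=1-|w(i)|$. Each partner $j$ has $|w(j)|>a+\zeta$, while $\sum_{j\ne i}w(j)^2\le2a$. There are thus at most $2a/(a+\zeta)^2\le1/(2\zeta)$ partners.

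Each constraint therefore serves at most $3/(2\zeta)$ pairs, and $M\ge\frac{2\zeta}3\binom n2$. ∎

### A.3 Technical lemmas for Theorem 4.1

We first modify the random solution so that no constraint is slack only on a very rare event.

Let $\hat C_r\subset C_r$ be the projection of $\mathcal Y$ onto the block $y_r$. For each $r$, choose a point of $\mathcal Y$ whose $r$th block is the centroid of $\hat C_r$. Let $Y^*$ be the average of these $R$ points, and define

$$Y(x)=(1-\delta)Y_0(x)+\delta Y^*,\qquad \bar Y=\mathbf E\,Y(X).$$

Write $y_r(x)$ and $\bar y_r$ for their blocks. The point $\bar y_r$ is a convex combination that gives weight $\delta/R$ to the centroid, so it lies in the relative interior of $\hat C_r$.

On the span of $\hat C_r-\bar y_r$, let $N_r$ be the gauge of that set. It is sublinear, and

$$N_r(v)\le1\iff \bar y_r+v\in\hat C_r .$$

For every $x\in\mathbf R^p$, integrate out the other clients to define

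$$v_{ri}(x)=\mathbf E[y_r(X)\mid X_i=x]-\bar y_r .$$

By convexity, $N_r(v_{ri}(x))\le1$. The first lemma says that this quantity is rarely large.

**Lemma A.1.** *For each $r$, there is a linear map $T_r$ into $\mathbf R^3$ with $N_r(v)\le\|T_rv\|_1$, such that the sets $A_{ri}=\{x:\|T_rv_{ri}(x)\|_\infty>\delta\}$ satisfy*

$$\sum_{i=1}^n\gamma(A_{ri})\le B:=9\delta^{-2}\log(4R/\delta).$$

*Proof.* Let $k\le3$ be the dimension of $\hat C_r$. The case $k=0$ is trivial. Otherwise, let $K$ be the polar of $\hat C_r-\bar y_r$ within its span. Then $K$ is compact and $N_r(v)=\max_{a\in K}\langle a,v\rangle$.

Choose $a_1,\dots,a_k\in K$ with the largest absolute determinant. By Cramer's rule, every $a\in K$ is a linear combination of them with coefficients in $[-1,1]$. The map $T_rv=(\langle a_l,v\rangle)_l$, padded with zeros, therefore satisfies the first claim.

The affine function $b(y)=1-\langle a_l,y-\bar y_r\rangle$ is nonnegative on $\hat C_r$. By Minkowski's centroid inequality, its maximum there is at most $k+1\le4$ times its value at the centroid. That value is at most $R/\delta$, since $b(\bar y_r)=1$. Hence $b(y_r(X))$ is a probability density with respect to $\gamma^{\otimes n}$ that is bounded by $4R/\delta$.

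Its marginal densities are $b_i=1-\langle a_l,v_{ri}\rangle$. Relative entropy with respect to a product measure is superadditive, so

$$\sum_i\int(b_i\log b_i-b_i+1)\,d\gamma\le\log(4R/\delta).$$

The integrand is nonnegative, and is at least $\delta^2/3$ wherever $|b_i-1|>\delta$. Summing over $l$ proves the lemma. ∎

The second lemma finds a large displacement that affects the given sets or functions only slightly. For $w\in\mathbf R^p$, $0\preceq V\preceq I$ and $|\rho|<1$, write

$$\nu_\rho=\mathcal N(\rho w,\ I-\rho^2V).$$

**Lemma A.2.** *Let $p\ge2/\delta$ and $c_0=\delta^{1+1/\delta}/10$. For each $r\le R$, let $\rho_r^2\le1-\delta$, let $A_r\subset\mathbf R^p$ be a Borel set, and let $f_r:\mathbf R^p\to\mathbf R^3$ be a bounded Borel map with $\int f_r\,d\gamma=0$. Suppose*

$$\sum_r\gamma(A_r)^{1/(\rho_r^2+\delta)}\le c_0p. \tag{4}$$

*Then there are $w$ and $0\preceq V\preceq I$ with*

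$$\operatorname{tr}V\ge(1-\delta)p,\qquad\big|\|w\|^2-\operatorname{tr}V\big|\le\delta p, \tag{5}$$

*such that every $r$ satisfies $\nu_{\rho_r}(A_r)\le2\delta$ or $\|\int f_r\,d\nu_{\rho_r}\|\le\delta$.*

*Proof.* Indices with $\gamma(A_r)=0$ satisfy the conclusion automatically, so we discard them. Call $r$ *light* if $\gamma(A_r)\le\delta$, and *heavy* otherwise. By (4), at most $\delta p/10$ indices are heavy. Define the smooth functions

$$G_r(w,V)=\nu_{\rho_r}(A_r)>0,\qquad F_r(w,V)=\int f_r\,d\nu_{\rho_r},\qquad Z(w,V)=\|w\|^2-\operatorname{tr}V .$$

For $s\in[0,1]$, let

$$q_r(s)=\frac{1-\rho_r^2s}{\rho_r^2(1-s)+\delta}.$$

Then $q_r(0)=1/(\rho_r^2+\delta)$ and $1\le q_r\le1/\delta$. Differentiating gives

$$q_r'=\frac{\rho_r^2\,q_r(q_r-1)}{1-\rho_r^2s}. \tag{6}$$

Consider the domain

$$0\le s\le1,\qquad w\in\mathbf R^p,\qquad 0\preceq V\preceq sI,\qquad \operatorname{tr}V\ge(1-\delta)ps,$$

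and on it the potential

$$\Psi=s-\frac{2Z^2}{\delta^2p^2}-\sum_{r\text{ light}}\left(\frac{G_r^{\,q_r(s)}}{c_0p}+\frac{2(G_r-\delta)_+^3}{\delta^3}\right)-\sum_{r\text{ heavy}}\frac{2\|F_r\|^2}{\delta^2}.$$

It attains a maximum, because it tends to $-\infty$ uniformly as $\|w\|\to\infty$. By (4), $\Psi(0,0,0)\ge-1$. At a maximizer $(s,w,V)$, the subtracted terms therefore sum to at most $2$. It follows that:

- $|Z|\le\delta p$;
- $G_r\le2\delta$ for light $r$, and $\|F_r\|\le\delta$ for heavy $r$;
- at most $2c_0p\,\delta^{-1/\delta}=\delta p/5$ light indices have $G_r>\delta$.

It remains to prove that $s=1$. Suppose $s<1$. Let $P$ be the orthogonal projection onto the orthogonal complement of the following vectors, evaluated at the maximizer:

- the vector $w$;
- $\nabla_wG_r$, for each light $r$ with $G_r>\delta$;
- the $w$-gradients of the three coordinates of $F_r$, for each heavy $r$.

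There are at most $1+\delta p/2\le\delta p$ such vectors, so $\operatorname{tr}P\ge(1-\delta)p$. Hence $(s+h,w,V+hP)$ lies in the domain for small $h>0$. Keep $P$ fixed and define

$$\mathcal LH=\frac{d}{dh}H(s+h,w,V+hP)\Big|_{h=0}+\frac12\operatorname{tr}(P\nabla_w^2H).$$

For $H=\Psi$, both terms are nonpositive at the maximizer. Thus $\mathcal L\Psi\le0$.

On the other hand, the heat equation for the Gaussian density gives $\mathcal LG_r=0$ and $\mathcal LF_r=0$, and directly $\mathcal LZ=0$. Whenever $\mathcal LH=0$, the chain rule gives

$$\mathcal L\psi(s,H)=\psi_s+\tfrac12\psi_{HH}\|P\nabla_wH\|^2. \tag{7}$$

By the choice of $P$, this vanishes at the maximizer for every quadratic and cubic term of $\Psi$.

For the power terms, let $\xi$ be a standard Gaussian vector, $u$ a unit vector, and $E$ an event of probability $G$. Jensen's inequality gives

$$\lambda\,\mathbf E[\langle u,\xi\rangle\mid E]\le\lambda^2/2+\log(1/G)\qquad\text{for all }\lambda .$$

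Optimizing over $\lambda$ and $u$ yields $\|\mathbf E[\xi\mathbf 1_E]\|^2\le2G^2\log(1/G)$.

Now put $\Sigma=I-\rho_r^2V\succeq(1-\rho_r^2s)I$ and $E=\{\rho_rw+\Sigma^{1/2}\xi\in A_r\}$. Then $\nabla_wG_r=\rho_r\Sigma^{-1/2}\mathbf E[\xi\mathbf 1_E]$, so

$$\|\nabla_wG_r\|^2\le\frac{2\rho_r^2}{1-\rho_r^2s}\,G_r^2\log(1/G_r).$$

Combining this with (6) and (7), we obtain

$$\mathcal LG_r^{\,q_r}\le G_r^{\,q_r}\log(1/G_r)\left(-q_r'+\frac{\rho_r^2q_r(q_r-1)}{1-\rho_r^2s}\right)=0 .$$

Thus $\mathcal L\Psi\ge1$, a contradiction. ∎

### A.4 Proof of Theorem 4.1

*Parameters.* Put $a=\sqrt{2\kappa}<2$. Take $(x,y)=(a-1/a,\ 1/a)$ in the first case of the definition of $\chi$, and $(x,y)=(1,\ a-1)$ in the second. In both cases,

$$0<x\le1,\qquad 0<y<1,\qquad x+y=a,\qquad (1-y^2)/x^2=\chi(\kappa)-1 .$$

Decreasing $x$ slightly, and increasing $y$ by twice as much, gives $\rho_1,\rho_2\in(0,1)$ with

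$$\rho_1+\rho_2>\sqrt{2\kappa},\qquad (1-\rho_2^2)/\rho_1^2>\chi(\kappa)-1-\varepsilon .$$

Choose $\delta$ so small that $\sigma_1=\rho_1^2+\delta$ and $\sigma_2=\rho_2^2+\delta$ are less than $1$, and

$$\beta:=(1-\sigma_2)/\sigma_1\ge\chi(\kappa)-1-\varepsilon .$$

Since $\sigma_1+\sigma_2>(\rho_1+\rho_2)^2/2>1$, we have $\beta\in(0,1)$. One further smallness condition on $\delta$, depending only on $\kappa,\rho_1,\rho_2$, appears below.

Suppose, for a contradiction, that

$$2RB^2\le c_0\,p\,n^{1+\beta}. \tag{8}$$

*Choosing a pair.* Write $\alpha_{ri}=\gamma(A_{ri})$. A minimum is at most a weighted geometric mean, so

$$\min\{\alpha_{ri}^{1/\sigma_1},\alpha_{rj}^{1/\sigma_2}\}\le\alpha_{ri}^\beta\,\alpha_{rj}.$$

By Lemma A.1 and concavity, the sum of the right side over $i,j$ is at most $n^{1-\beta}B^2$. There are at least $n^2/2$ ordered pairs of distinct clients. By (8), one of them satisfies

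$$\sum_r\min\{\alpha_{ri}^{1/\sigma_1},\alpha_{rj}^{1/\sigma_2}\}\le c_0p .$$

*Choosing two moves.* Apply Lemma A.2 with the following data for index $r$. If the first term attains the minimum, use $(\rho_1,A_{ri},T_rv_{ri})$. Otherwise, use $(-\rho_2,A_{rj},T_rv_{rj})$. We obtain $w$ and $V$.

Let $Y^1$ be the mean of $Y(X)$ when the law of $X_i$ alone is changed to $\nu_{\rho_1}$. Let $Y^2$ be the mean when the law of $X_j$ alone is changed to $\nu_{-\rho_2}$. Both points lie in $\mathcal Y$, so

$$N_r(y_r^1-\bar y_r)\le1,\qquad N_r(y_r^2-\bar y_r)\le1 .$$

For every $r$, one of these two numbers is at most $5\delta$. To see this, suppose $r$ was assigned to client $i$, and note that $y^1_r-\bar y_r=\int v_{ri}\,d\nu_{\rho_1}$.

- If $\nu_{\rho_1}(A_{ri})\le2\delta$, use that $N_r(v_{ri})$ is at most $3\delta$ outside $A_{ri}$ and at most $1$ everywhere. Jensen's inequality gives the claim.
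- Otherwise, $\|T_r(y_r^1-\bar y_r)\|\le\delta$, so the gauge is at most $\sqrt3\,\delta$.

The argument for client $j$ is the same.

*Adding the moves.* Define

$$\tilde Y=\bar Y+\frac{(Y^1-\bar Y)+(Y^2-\bar Y)}{1+5\delta}.$$

This is an affine combination of points of $\mathcal A$. Sublinearity gives $N_r(\tilde y_r-\bar y_r)\le1$ for every $r$. Hence $\tilde Y$ is a solution.

By (5), the three laws defining $\bar Y$, $Y^1$ and $Y^2$ are admissible. Under each of them, (2) gives

$$\|\mathbf E[(X_i-X_j)\mathbf 1_{X\notin\mathcal G}]\|\le\delta\sqrt{3p}.$$

Mixing with $Y^*$ changes $\theta_i-\theta_j$ by a further $O(\delta\sqrt p)$. Up to errors of norm $O(\delta\sqrt p)$, with absolute constants, the difference $\theta_i-\theta_j$ thus equals $0$ at $\bar Y$, $\rho_1w$ at $Y^1$, and $\rho_2w$ at $Y^2$. Since $\|w\|^2\ge(1-2\delta)p$,

$$\|\tilde\theta_i-\tilde\theta_j\|\ge(\rho_1+\rho_2-O(\delta))\sqrt p>\sqrt{2\kappa(1+3\delta)p}=\sqrt{\kappa t}$$

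for sufficiently small $\delta$. This contradicts $\kappa$-accuracy, so (8) is false.

If $R\le n^2p$, then $B=O_\delta(\log(np))$, and the stated bound follows. If $R>n^2p$, it is immediate. ∎

### A.5 Proof of Corollary 4.2

Minty (1970) proved that a $\frac12$-Hölder map from a subset of a metric space into a Hilbert space extends to the whole space with the same constant. Consequently, any models for the $m$ clients with squared distances at most $ta$ extend to a point of $\mathcal K_t$.

Treat the other models as free variables. The resulting formulation has the same size, contains all these configurations, and allows squared distances of at most $\lambda\kappa\,ta$. Theorem 4.1 applies. ∎

## B Details of the subquadratic formulation

In this section, we prove Theorem 4.3. We divide the clients into groups of size at most $g$, store each group in hash tables, and compare two groups bucket by bucket.

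The tables use random signs and bit sampling (Charikar, 2002; Indyk and Motwani, 1998). Letting an item withdraw from a few tables follows Buhrman et al. (2002). The sampling argument in Lemma B.1 adapts ideas of Fischer et al. (2002) and Lund and Potukuchi (2020).

Rescale so that $t=2$. We choose absolute constants $C_1$ and $\eta$ below, and then set $\xi=(\eta/1200)^2$. The integer $g$ is sufficiently large.

**Sign vectors.** Given $v_1,\dots,v_N\in\mathbf R^p$, define

$$s(u)=(\operatorname{sign}\langle v_a,u\rangle)_a\in\{\pm1\}^N,\qquad Tb=\sqrt{\pi/2}\,\operatorname{avg}_a b_av_a .$$

Let $d_H$ denote normalized Hamming distance. We can choose $N=O(p)$ vectors such that all unit vectors $u,u'$ satisfy:

- (a) $\|u-Ts(u)\|\le\xi$;
- (b) at most $\sqrt\xi N$ indices have $|\langle v_a,u\rangle|\le\sqrt\xi$;
- (c) $\|u-u'\|\le\pi\,d_H(s(u),s(u'))+\xi$.

These are standard properties of Gaussian samples (compare Plan and Vershynin, 2013). By the Vapnik–Chervonenkis theorem, $O(p)$ samples approximate the Gaussian measure of every intersection of two halfspaces within any prescribed constant. This gives (b) and (c). The empirical second moment can also be taken $\preceq2I$. For (a), truncate $s_a(u)\langle v_a,u'\rangle$ at a large constant, integrate over its level sets, and bound the remainder by the second moment.

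**Tables.** Let $k=\lceil C_1\log g\rceil$ and $m=\lceil g^{1.2}\rceil$. A random *table* $h$ consists of independent uniform indices $a_{h1},\dots,a_{hk}\in\{1,\dots,N\}$ and a uniformly random map $\varphi_h:\{\pm1\}^k\to\{1,\dots,m\}$.

Write $s|_h$ for the restriction of a sign vector to these indices. The *footprint* of $s$ is the image under $\varphi_h$ of the Hamming ball of radius $2\eta k$ about $s|_h$. Two sign vectors *clash* in $h$ if $d_H(s,s')\ge0.01$ and their footprints meet.

Choose $C_1$ so that, when $d_H(s,s')\ge0.01$, the restrictions differ in at most $k/200$ places with probability at most $g^{-1.1}$. Then choose $\eta\le1/800$ so that each ball has at most $g^{0.05}$ elements. Disjoint balls have intersecting images with probability at most $g^{0.1}/m$. A fixed pair therefore clashes with probability at most $2g^{-1.1}$, and a fixed set of at most $g^{0.52}$ vectors contains a clash with probability at most $g^{-0.06}$.

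Draw $H=\lceil N^2g^{0.6}\rceil$ independent tables. With positive probability, both of the following hold:

- (d) every set of at most $g^{0.52}$ sign vectors contains a clash in at most $2g^{-0.03}H$ tables;
- (e) every index occurs at most $2Hk/N$ times among the $a_{hl}$.

For (d), Hoeffding's inequality bounds the failure probability for one set by $\exp(-2N^2g^{0.54})$, and there are at most $2^{Ng^{0.52}}$ nonempty sets. Property (e) follows from the Chernoff bound. Fix such tables.

**Lemma B.1.** *For any sign vectors $s_1,\dots,s_g$, there are random sets $U_h\subset\{1,\dots,g\}$ such that $U_h$ meets every pair that clashes in table $h$, and $\operatorname{avg}_h\Pr(i\in U_h)\le1/50$ for every $i$.*

*Proof.* By the minimax theorem, it suffices to show the following for each probability vector $\mu$ on $\{1,\dots,g\}$. The least $\mu$-weight of a vertex cover of the clash graph is at most $1/50$ on average over the tables.

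Call a table *bad* if this weight exceeds $1/100$. In a bad table, repeatedly pick an edge $e$ whose ends both have weight left, and subtract the smaller remaining weight $x_e$ from both. The process stops within $g$ steps, and the exhausted vertices form a cover. Hence $\sum_ex_e>1/200$.

Sample each vertex $i$ an independent Poisson number of times with mean $\tau\mu_i$, where $\tau=g^{0.51}$. Split these counts according to the shares $x_e$. The events that both ends of $e$ are sampled from their shares are independent, with probabilities

$$(1-e^{-\tau x_e})^2\ge\tfrac14\min\{1,\tau x_e\}^2 .$$

For large $g$, these probabilities sum to at least $1/4$. Indeed, either some $\tau x_e\ge1$, or we can use $\sum_ex_e^2\ge1/(200^2g)$. The sample therefore contains a clash in each bad table with probability at least $1/5$.

The sample has more than $g^{0.52}$ elements with probability at most $g^{-0.01}$. By (d), the fraction of bad tables is at most $5(2g^{-0.03}+g^{-0.01})\le1/100$. The average cover weight is thus at most $1/50$. ∎

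**The formulation.** Introduce an anchor $\theta_0$ and put $z_i^\pm=\pm(\theta_i-\theta_0)$. Take one copy of the following variables and constraints for each sign, which we omit from the notation.

The variables are $b_i\in[-1,1]^N$, $d_{ih}\ge0$, and a vector $y_{G,h,\ell}\in\mathbf R^p$ for each group $G$, table $h$ and bucket $\ell$. For a key $\omega\in\{\pm1\}^k$, define the affine function

$$\operatorname{mis}_h(b,\omega)=\operatorname{avg}_l\,(1-\omega_lb_{a_{hl}})/2 .$$

The constraints are

$$\|z_i\|\le1,\qquad\|z_i-Tb_i\|\le\xi,\qquad\operatorname{avg}_hd_{ih}\le1/50, \tag{9}$$

$$\|y_{G,h,\varphi_h(\omega)}-z_i\|\le\frac1{10}+2d_{ih}+\frac2\eta\operatorname{mis}_h(b_i,\omega)\quad\text{for all } i\in G,\ h,\ \omega. \tag{10}$$

The two copies are coupled by

$$\|y^+_{G,h,\ell}+y^-_{G',h,\ell}\|\le\sqrt2\quad\text{for all } G,G',h,\ell. \tag{11}$$

For an absolute constant $C_2\ge1$, the size is

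$$O\big(nH2^kp+\lceil n/g\rceil^2Hmp\big)=O\big(p^3(ng^{C_2}+n^2g^{-0.2})\big).$$

Taking $g=\lceil n^{1/(2C_2)}\rceil$ gives the claimed bound. For bounded $n$, we use the original formulation.

**Every feasible point is included.** Let $\theta\in\mathcal K_2$. By Jung's theorem, some $\theta_0$ gives $\|z_i\|\le1$ for all $i$. Put $s_i=s(z_i/\|z_i\|)$, chosen arbitrarily if $z_i=0$, and $b_i=\|z_i\|s_i$. The first two constraints in (9) then hold, using (a).

Apply Lemma B.1 in each group, and set $d_{ih}=\mathbf 1_{i\in U_h}$. Say that $i$ *claims* bucket $\ell$ of table $h$ if $i\notin U_h$ and some key $\omega$ satisfies $\varphi_h(\omega)=\ell$ and $\operatorname{mis}_h(b_i,\omega)<\eta$. In that case, $\|z_i\|>1-2\eta$ and $\ell$ lies in the footprint of $s_i$.

Two members $i,i'$ of a group that claim the same bucket cannot clash, so $d_H(s_i,s_{i'})<0.01$. By (c),

$$\|z_i-z_{i'}\|\le4\eta+0.01\pi+\xi<1/10 .$$

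Let $y_{G,h,\ell}$ be the vector $z_i$ of any claimant in $G$, or of any member of $G$ if there is no claimant. Then (10) holds when $d_{ih}=0$ and $\operatorname{mis}_h(b_i,\omega)<\eta$. In all other cases, its right side is at least $2$. Constraint (11) holds because its left side is a distance between two client models.

Finally, take expectations over the sets $U_h$. This preserves the constraints already verified, by convexity, and gives the last constraint in (9).

**Distant models are excluded.** Suppose a solution has $\|\theta_i-\theta_j\|>2-\xi$, and let $u$ be the unit vector along $\theta_i-\theta_j=z_i^++z_j^-$. Both summands have inner product at least $1-\xi$ with $u$.

Let $b$ be either $b_i^+$ or $b_j^-$. By (a) and (9),

$$\operatorname{avg}_a|\langle v_a,u\rangle|\,(1-s_a(u)b_a)\le\langle u,T(s(u)-b)\rangle\le3\xi .$$

Property (b) gives $\operatorname{avg}_a(1-s_a(u)b_a)/2\le3\sqrt\xi$. Property (e) then gives $\operatorname{avg}_h\operatorname{mis}_h(b,s(u)|_h)\le6\sqrt\xi$.

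Use the key $\omega=s(u)|_h$ in (10) for both clients. For each client, the right side averages over $h$ to at most $0.1+0.04+0.01=0.15$. Together with (11), this yields

$$\|\theta_i-\theta_j\|\le\sqrt2+0.3<2-\xi,$$

a contradiction. The formulation is therefore $\kappa_0$-accurate with $\kappa_0=(2-\xi)^2/2<2$. ∎
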